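# Optimal Concentration for the Trace Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace method infers the causal direction between two high-dimensional variables from the deviation of $\mathsf{Tr}(AUCU^\top A^\top)$ from its mean, where $U$ is a Haar orthogonal matrix. We prove that, in every dimension and for all spectra, the moment generating function of this deviation is dominated by that of an explicit centered chi-square variable. The result is a Bernstein inequality in which both constants are optimal. It implies the main theorem of Jambulapati et al. (2023) and improves it by a factor of order $\sqrt n$ for square-summable power-law spectra. We also give a bound that uses the whole spectrum and is asymptotically exact along every sequence of spectra. The proofs move the problem to the symmetric group, where we establish a new inequality for random transpositions.

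## 1 Introduction

Observational data can reveal that two variables are dependent, but deciding which one drives the other takes an additional principle. For a linear model $Y=AX+E$, with $X\in\mathbb R^n$ and $Y\in\mathbb R^m$, Janzing et al. (2009) proposed that the covariance of a cause should be in generic position relative to $A$. Write $\tau_n=\frac1n\mathsf{Tr}$. Their *trace method* checks whether

$$\Delta_{X\to Y}=\log\frac{\tau_m(A\Sigma_{XX}A^\top)}{\tau_m(AA^\top)\,\tau_n(\Sigma_{XX})}$$

is close to zero. Generic position is modelled by $\Sigma_{XX}=UCU^\top$, with $U$ Haar distributed on $O(n)$. The method therefore rests on tail bounds for

$$D=\tau_m(AUCU^\top A^\top)-\tau_n(C)\,\tau_m(AA^\top).$$

Jambulapati et al. (2023) sharpened the original bound using Lipschitz concentration on the orthogonal group. Second-order concentration goes further. Theorem 1.1 of Götze and Sambale (2022), applied to $D$, gives a Bernstein inequality with the correct order of variance, and it is the closest earlier result we know. However, its exponent is divided by $16e^2/\log2\approx171$, and it treats both tails alike. Tropp (2012) compares Haar and Gaussian matrices with good constants, but only for convex functions and with a dilation of up to $3/2$. Constants matter here because the bound serves as the threshold of a test. Lacking an analytic null distribution, Zscheischler et al. (2011) assess significance by sampling rotations.

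Our first contribution (Theorem 2.3) shows that $mnD$ obeys the bound of Laurent and Massart (2000) for Gaussian quadratic forms, with no loss in either constant. Our second (Theorem 2.10) compares $mnD$ with the full weighted chi-square variable, up to explicit corrections of order $1/n$.

Several ingredients come from earlier work.

- The differential equation in Lemma 2.5 is the one satisfied along rays by the Dunkl kernel (Dunkl, 1991). It appears in this form in Jiang et al. (2026) and in arXiv:2612.20536. We include a direct derivation.
- Deducing Bernstein bounds from a Dirichlet form inequality is the transportation–information method of Guillin et al. (2009a,b) and Gao et al. (2010).
- Letting the exponent of a norm vary in time is due to Gross (1975).
- The two operators in (5) are rescaled versions of the Jucys–Murphy elements and of a matrix used by Biane (1998).

The main new step is the Dirichlet form inequality itself, Lemma 2.8.

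Section 2 states and proves the two concentration theorems. Section 3 applies them to the Delta estimator and shows that they are sharp.

## 2 Chi-square Bounds for the Trace Method

### 2.1 Optimal Concentration Results

We begin with the model and the quantities that govern it.

**Definition 2.1 (Spectral parameters).** Let $A\in\mathbb R^{m\times n}$, let $C\in\mathbb R^{n\times n}$ be positive semidefinite, and let $U$ be Haar distributed on $O(n)$. Let $\beta_1\ge\dots\ge\beta_n$ and $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $A^\top A$ and $C$. Put $b_i=\beta_i-\tau_n(A^\top A)$, $c_j=\gamma_j-\tau_n(C)$, and

$$\sigma=\|b\|_2\|c\|_2,\qquad \rho=\max_{i,j}b_ic_j,\qquad \rho_-=\max_{i,j}(-b_ic_j).$$

By Haar invariance, $mD$ has the law of

$$Z=\sum_{i,j}b_ic_jU_{ij}^2 .$$

If $\sigma=0$ then $D=0$. We therefore assume $\sigma>0$, which forces $n\ge2$ and $\rho,\rho_->0$. The result to be improved is the following.

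**Theorem 2.2 (Jambulapati et al., 2023).** *Let $L=(\sum_i\beta_i^2\gamma_i^2)^{1/2}$. There is a universal $\kappa>0$ such that, for every $y>0$, we have $|D|\le yL/m$ with probability at least $1-2e^{-\kappa ny^2}$.*

Here is our main result.

**Theorem 2.3.** *For $0\le s<1/(2\rho)$,*

$$\log\mathbb E\,e^{s\,mnD}\le\frac{\sigma^2}{2\rho^2}\big(-2\rho s-\log(1-2\rho s)\big).\tag{1}$$

*The right side is the log-moment generating function of $\rho(\chi^2_\nu-\nu)$ with $\nu=\sigma^2/\rho^2$. Moreover, for every $x>0$,*

$$\Pr\Big(D\ge\frac{2\sigma\sqrt x+2\rho x}{mn}\Big)\le e^{-x},\qquad
\Pr\Big(D\le-\frac{2\sigma\sqrt x+2\rho_-x}{mn}\Big)\le e^{-x}.\tag{2}$$

Neither constant 2 can be lowered (Proposition 3.2). To see the gain over Theorem 2.2, take $\beta_i=\gamma_i=i^{-a}$ with $a>1/2$. Then $\sigma$, $\rho$ and $L$ are of order one. At fixed confidence, (2) has order $1/(mn)$, whereas Theorem 2.2 has order $1/(m\sqrt n)$. The two tails can also have very different scales: $\rho/\rho_-=n-1$ when $A$ and $C$ have rank one.

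Nothing is lost at any confidence level.

**Corollary 2.4.** *Theorem 2.2 holds with $\kappa=1/25$.*

*Proof.* We show that $m|D|\le5yL$ with probability at least $1-2e^{-ny^2}$. Let $k=\lfloor y^2\rfloor$. If $k\ge n$, von Neumann's trace inequality gives $m|D|\le\sum_i\beta_i\gamma_i\le yL$.

Otherwise set $\beta_i'=\min(\beta_i,\beta_{k+1})$ and $\gamma'_j=\min(\gamma_j,\gamma_{k+1})$. The same inequality gives

$$0\le\sum_{i,j}\big[(\beta_i-\beta'_i)\gamma_j+\beta_i'(\gamma_j-\gamma_j')\big]U_{ij}^2\le\sum_{i\le k}\beta_i\gamma_i\le yL .$$

So truncating the spectra changes $Z$ by at most $yL$. For the truncated spectra, Chebyshev's sum inequality gives $\sigma\le\|\beta\|_2\|\gamma\|_2\le\sqrt nL$. Also $\rho,\rho_-\le\beta_{k+1}\gamma_{k+1}\le L/y$. Now (2) with $x=ny^2$ contributes at most $4yL$. ∎

The proof of Theorem 2.3 uses only that $b$ and $c$ are real vectors with sum zero. Let $\mathcal H$ be the real $L^2$ space of the uniform probability measure on $S_n$. Define

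$$(P_{il}f)(w)=f(w\circ(i\,l)),\qquad P_{ii}=1,\qquad H=\sum_{i<l}(1-P_{il}),\qquad S(w)=\sum_ib_ic_{w(i)} .$$

The function $S$ is an eigenfunction of $H$, since $HS=\sum_{i<l}(b_i-b_l)(c_{w(i)}-c_{w(l)})=nS$. Our first lemma replaces the orthogonal group by $S_n$.

**Lemma 2.5.** *There are strictly positive $f_t\in\mathcal H$, smooth in $t\ge0$, such that $f_0=1$, $\langle f_t,1\rangle=\mathbb Ee^{tZ}$, and*

$$t\,\partial_tf_t=tSf_t-\tfrac12Hf_t .\tag{3}$$

*Proof.* Put

$$\Omega_w=\operatorname{sgn}(w)\det(U)\prod_iU_{i,w(i)},\qquad f_t(w)=n!\,\mathbb E[\Omega_we^{tZ}].$$

Since $\sum_w\Omega_w=\det(U)^2=1$, we have $\langle f_t,1\rangle=\mathbb Ee^{tZ}$. By continuity it suffices to prove (3) when the $b_i$ are distinct.

Let $M=U\operatorname{diag}(c)U^\top$. Then $Z=\sum_ib_iM_{ii}$ and $(c_j-M_{ii})U_{ij}=\sum_{l\ne i}M_{il}U_{lj}$. Hence

$$(S(w)-Z)\,\Omega_w=\sum_{i\ne l}b_iM_{il}F_{il},$$

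where $F_{il}$ is $\Omega_w$ with the factor $U_{i,w(i)}$ replaced by $U_{l,w(i)}$.

Let $\partial$ be the derivative along rotations of rows $i$ and $l$, so that $\partial U_{ij}=U_{lj}$ and $\partial U_{lj}=-U_{ij}$. Then $\partial Z=2(b_i-b_l)M_{il}$ and $\partial F_{il}=-(\Omega_w-\Omega_{w\circ(il)})$. Haar invariance gives $\mathbb E\,\partial(F_{il}e^{tZ})=0$, that is,

$$2t(b_i-b_l)\,n!\,\mathbb E[M_{il}F_{il}e^{tZ}]=\big((1-P_{il})f_t\big)(w).$$

Multiply by $b_i/(2(b_i-b_l))$ and sum over ordered pairs. The coefficients of $(i,l)$ and $(l,i)$ add up to $1/2$, which proves (3).

At $t=0$, (3) says $Hf_0=0$, so $f_0=1$. As long as $f_t\ge0$ and $t>0$, (3) gives $\partial_tf_t(w)\ge\big(S(w)-\binom n2/(2t)\big)f_t(w)$. By Gronwall's inequality, no coordinate can reach zero. ∎

We use the following classical facts (Sagan, 2001; Diaconis and Shahshahani, 1981). The irreducible representations $V_\lambda$ of $S_n$ are indexed by partitions and are defined over $\mathbb R$. Restriction to $S_{n-1}$ removes one box in all possible ways, and induction adds one box in all possible ways, with multiplicity one. The sum of all transpositions acts on $V_\lambda$ as the sum of the contents (column minus row) of the boxes of $\lambda$. Equivalently, $\sum_{i<l}(1-(i\,l))$ acts as

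$$h_\lambda=\sum_{j<l}(\lambda_j+1)\lambda_l .\tag{4}$$

In particular $h_\lambda\ge(\lambda_1+1)(n-\lambda_1)\ge n$ unless $\lambda=(n)$.

**Lemma 2.6.** *Let $\lambda$ arise from a partition $\mu$ of $n-1$ by adding a box in row $k$. Put*

$$z=\frac{h_\mu}{n^2},\qquad p=\frac{\mu_k+2-k}{n}=1-\frac{h_\lambda-h_\mu}{n}.$$

*Then $|p|\le1$, $0\le z\le1$, and:*

*(a) $p(1-p)\le z\le1-p$.*

*(b) If $k=1$, then $2z\ge1-p$. If $k\ge2$, then $p^2\le z$ and $|p|\le2z$.*

*(c) If $q$ is defined in the same way from a box added to $\mu$ in another row, then $p+q\le1$.*

*Proof.* Let $a=np$ and $d=n-1-\mu_1$, so that $-n\le a\le n-d$.

The number $h_{(\mu_2,\mu_3,\dots)}$ is an eigenvalue of a sum of $\binom d2$ operators of norm at most 2. Thus (4) gives $h_\mu\le(n-d)d+d(d-1)\le nd$, and so $z\le\min(1,1-p)$.

The terms of (4) involving row $k$ sum to $a(n-a)$ if $k=1$. If $k\ge2$, they sum to at least $\mu_k(n-a)\ge a(n-a)$. This proves (a).

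For (b), note that

$$2h_\mu=(n-1)^2-\sum_j\mu_j^2+2\sum_j(j-1)\mu_j\ge(n+1)d .$$

So $2z\ge d/n$, which equals $1-p$ when $k=1$. Now let $k\ge2$. Rows $1,\dots,k-1$ of $\mu$ are nonempty, so $-a\le k-2\le d$. Also $a\le\mu_k\le d$, and hence $|p|\le2z$. If $p\ge0$, then $p\le1/2$ and (a) gives $p^2\le z$. If $p<0$, then $h_\mu\ge2\binom{k-1}2\ge a^2$.

Finally, for distinct rows $k,k'$ we have $\mu_k+\mu_{k'}+4-k-k'\le n$, which is (c). ∎

We next decompose the quadratic form $\langle f,Sf\rangle$. Let $\mathcal K=\mathcal H^n$, with inner product $\sum_i\langle\phi_i,\phi'_i\rangle$. It carries two commuting orthogonal actions of $S_n$. A permutation $\pi$ sends $\phi_i(w)$ to $\phi_i(\pi^{-1}w)$ under the first, and to $\phi_{\pi^{-1}(i)}(w\pi)$ under the second.

We have $\mathcal H=\bigoplus_\lambda\mathcal H_\lambda$ with $\mathcal H_\lambda\cong V_\lambda\otimes V_\lambda$, and $V_\lambda\otimes\mathbb R^n=\operatorname{Ind}\operatorname{Res}V_\lambda$. The branching rules therefore give an orthogonal decomposition

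$$\mathcal K=\bigoplus_{\lambda,\mu,\lambda'}\mathcal K_{\lambda\mu\lambda'},\qquad \mathcal K_{\lambda\mu\lambda'}\cong V_\lambda\otimes V_{\lambda'},$$

where $\lambda$ and $\lambda'$ each arise from $\mu$ by adding a box. Here $\lambda$ and $\lambda'$ are the types under the first and second action. The label $\mu$ is the type of each $\phi_i$ under right translation by the stabilizer of $i$. Let $\Pi_{\lambda\mu\lambda'}$ denote the projections.

To a triple we attach the numbers $z,p$ of Lemma 2.6, the number $q$ defined like $p$ from $\lambda'$, and

$$\varepsilon=\frac{h_\lambda}{n^2}=z+\frac{1-p}n,\qquad \varepsilon'=\frac{h_{\lambda'}}{n^2},\qquad g=\sqrt{1-p-z},\qquad g'=\sqrt{1-q-z}.$$

We identify a function of the triple with the operator that multiplies by it on each $\mathcal K_{\lambda\mu\lambda'}$. In each action, split the sum over transpositions according to whether they fix $i$. This gives

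$$(p\phi)_i=\frac1n\sum_lP_{il}\phi_i,\qquad (q\phi)_i=\frac1n\sum_lP_{il}\phi_l .\tag{5}$$

Define commuting self-adjoint operators by $(\mathsf b\phi)_i=b_i\phi_i$ and $(\mathsf c\phi)_i(w)=c_{w(i)}\phi_i(w)$. Both preserve the label $\mu$. The operator $\mathsf b$ commutes with the first action, so it preserves $\lambda$. The operator $\mathsf c$ commutes with the second, so it preserves $\lambda'$.

Fix a unit vector $f\in\mathcal H$ and let $\Phi=(f,\dots,f)$. Then

$$\langle f,Sf\rangle=\langle\mathsf c\Phi,\mathsf b\Phi\rangle,\qquad\|\mathsf b\Phi\|=\|b\|_2,\qquad\|\mathsf c\Phi\|=\|c\|_2 .$$

The map $f\mapsto\Phi$ intertwines left and right translation with the two actions. Hence $\Phi=\sum\Phi_{\lambda\mu}$ with $\Phi_{\lambda\mu}\in\mathcal K_{\lambda\mu\lambda}$, and $\langle f,Sf\rangle$ is the sum over all triples of

$$\Theta_{\lambda\mu\lambda'}:=\langle\mathsf c\Phi_{\lambda'\mu},\mathsf b\Phi_{\lambda\mu}\rangle=\langle\Pi_{\lambda\mu\lambda'}\mathsf c\Phi,\ \Pi_{\lambda\mu\lambda'}\mathsf b\Phi\rangle .\tag{6}$$

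The first expression is symmetric in $\lambda$ and $\lambda'$.

The terms with $\lambda=\lambda'$ use the centering of $b$ and $c$. Let $\mathcal D_\lambda=\bigoplus_\mu\mathcal K_{\lambda\mu\lambda}\cong\mathcal H_\lambda\otimes\mathbb R^{\{\mu\}}$, with projection $\Pi_\lambda$. By Schur's lemma, the map $f\mapsto\Phi$ has the form $f\mapsto\sqrt n\,f\otimes\xi$ on $\mathcal H_\lambda$, for a unit vector $\xi$. By (5),

$$\langle\Phi,(1-p)\Phi\rangle=\tfrac2n\langle f,Hf\rangle,\qquad\text{and hence}\qquad\sum_\mu\xi_\mu^2\,p=1-2\varepsilon .\tag{7}$$

Since $b$ and $c$ sum to zero, $\mathsf b\Phi$ and $\mathsf c\Phi$ are orthogonal to every vector with equal components. So their projections to $\mathcal D_\lambda$ lie in $\mathcal H_\lambda\otimes\xi^\perp$. These projections vanish if $\lambda$ has only one removable box, as $(n)$ does. Otherwise, for any function $K(\mu)$,

$$\Big|\sum_\mu K\,\Theta_{\lambda\mu\lambda}\Big|\le\max_{\zeta\perp\xi,\ \|\zeta\|=1}|\langle\zeta,K\zeta\rangle|\cdot\|\Pi_\lambda\mathsf b\Phi\|\,\|\Pi_\lambda\mathsf c\Phi\| .\tag{8}$$

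To estimate the maximum we use Ky Fan's inequality: $\langle\zeta,K\zeta\rangle+\langle\xi,K\xi\rangle$ is at most the sum of the two largest values of $K$.

The next lemma supplies the weight for a Cauchy–Schwarz argument.

**Lemma 2.7.** *Define*

$$R=\Big(1+\frac2n\Big)\varepsilon+\Big(1+\frac1n\Big)\Big[\Big(q-\frac1n\Big)(q-p)-\frac1n\Big],\qquad \mathcal E(f)=\frac{n+2}{n^2}\langle f,Hf\rangle .$$

*Then $\langle\mathsf b\Phi,R\,\mathsf b\Phi\rangle=\|b\|_2^2\,\mathcal E(f)/n$.*

*Proof.* Since $\varepsilon$ commutes with $\mathsf b$ and $\varepsilon'$ commutes with $\mathsf c$,

$$\langle\mathsf b\Phi,\varepsilon\,\mathsf b\Phi\rangle=\frac{\|b\|_2^2}{n^2}\langle f,Hf\rangle,\qquad
\langle\mathsf c\Phi,\varepsilon'\mathsf c\Phi\rangle=\frac{\|c\|_2^2}{n^2}\langle f,Hf\rangle .\tag{9}$$

It remains to show that the bracket contributes zero. By (5), the block matrix of $(nq-1)(nq-np)$ has diagonal entries $n-1$ and $(i,l)$ entry

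$$-1+\sum_{k\ne i,l}(P_{ik}P_{kl}-P_{il}P_{lk}).$$

The two 3-cycles in each summand are mutually inverse, so they have the same quadratic form on $f$. The quadratic form of the block matrix on $\mathsf b\Phi$ is thus $(n-1)\|b\|_2^2-\sum_{i\ne l}b_ib_l=n\|b\|_2^2$, as required. ∎

We can now prove the key inequality.

**Lemma 2.8.** *Every unit vector $f\in\mathcal H$ satisfies*

$$\langle f,Sf\rangle\le2\sigma\sqrt{\mathcal E(f)/n}+\rho\,\mathcal E(f).$$

*Proof.* Let $v=g\Phi$. Since $g^2=(1+\frac1n)(1-p)-\varepsilon$, (7) gives $\|v\|^2=\mathcal E(f)$. Thus $\langle v,\mathsf{bc}\,v\rangle\le\rho\,\mathcal E(f)$, and we must bound

$$\langle f,Sf\rangle-\langle v,\mathsf{bc}\,v\rangle=\sum_{\lambda,\mu,\lambda'}(1-gg')\,\Theta_{\lambda\mu\lambda'} .\tag{10}$$

*Terms with $\lambda\ne\lambda'$.* Put $\delta=z-pq$ and $\omega=1-p-q$, which is nonnegative by Lemma 2.6(c). Expanding the definition of $R$ gives

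$$R=q^2+\delta+\frac{2\delta-q\omega}n+\frac\omega{n^2}.$$

Lemma 2.6(a) gives $\delta\ge\max(p,q)\,\omega$. This shows $\delta\ge0$ unless $p,q<0$, and in that case $\delta\ge0$ follows from part (b). Hence $R\ge q^2+\delta$. The value $R'$ on the reversed triple likewise satisfies $R'\ge p^2+\delta$. By Minkowski's inequality,

$$\sqrt R+\sqrt{R'}\ge\sqrt{(p+q)^2+4\delta}=\sqrt{(p-q)^2+4z}.$$

We claim that the right side is at least $|1-gg'|$.

Suppose one of the two boxes, say that of $p$, is in the first row. If $p\ge1/2$, then $(p-q)^2+4z\ge(2p-1)^2+4p(1-p)=1$. If $p<1/2$, then $4z\ge1$ by part (b). Since $0\le gg'\le2$, the claim holds.

Suppose neither box is in the first row. Then $|1-g^2|=|p+z|\le2\sqrt z$ by part (b), and the same holds for $g'$. The claim follows because $gg'$ lies between $g^2$ and $g'^2$.

By the symmetry of $\Theta$ and (6), these terms contribute at most

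$$\sum_{\lambda\ne\lambda',\,\mu}2\sqrt R\;\|\Pi_{\lambda\mu\lambda'}\mathsf b\Phi\|\,\|\Pi_{\lambda\mu\lambda'}\mathsf c\Phi\| .\tag{11}$$

*Terms with $\lambda=\lambda'$.* We may assume that $\lambda$ has at least two removable boxes, so $\varepsilon\ge1/n$. On $\mathcal D_\lambda$ the function $R$ is the constant

$$R=\Big(\varepsilon-\frac1n\Big)+\frac1n\Big(2\varepsilon-\frac1n\Big)\ge\frac1{n^2}.$$

The coefficient in (10) is $K=p+z=(1+\frac1n)p+\varepsilon-\frac1n$. We claim that $|\langle\zeta,K\zeta\rangle|\le2\sqrt R$ for unit $\zeta\perp\xi$.

If $K(\mu)<0$, then $p<0$, so $z\le\varepsilon-1/n\le R$ and $K(\mu)\ge p\ge-\sqrt z\ge-\sqrt R$. This gives the lower bound.

Since $K\le1$, the upper bound is clear when $R\ge1/4$. Suppose $R<1/4$. A removable box in row $k$ has $np=\lambda_k+1-k$, so the two largest values of $p$ sum to at most $1-1/n$. Ky Fan's inequality and (7) give $\langle\zeta,p\zeta\rangle\le2\varepsilon-1/n$. Therefore

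$$\langle\zeta,K\zeta\rangle\le R+2\varepsilon-\frac1n=R+\frac{2nR+1}{n+2}\le R+\sqrt R\le2\sqrt R .$$

The middle inequality is equivalent to $(n\sqrt R-1)(2\sqrt R-1)\le0$, which holds because $1/n\le\sqrt R\le1/2$. By (8), the terms belonging to $\lambda$ contribute at most $2\sqrt R\,\|\Pi_\lambda\mathsf b\Phi\|\|\Pi_\lambda\mathsf c\Phi\|$.

Add these bounds to (11) and apply Cauchy–Schwarz. Then (10) is at most $2\langle\mathsf b\Phi,R\,\mathsf b\Phi\rangle^{1/2}\|\mathsf c\Phi\|$. By Lemma 2.7 this equals $2\sigma\sqrt{\mathcal E(f)/n}$. ∎

To pass from Lemma 2.8 to the theorem without loss, we need two classical inequalities.

**Lemma 2.9.** *(a) (Stroock–Varopoulos; see Diaconis and Saloff-Coste, 1996.) For positive $f\in\mathcal H$ and $r\ge1$,*

$$\langle f^{r-1},Hf\rangle\ge\frac{4(r-1)}{r^2}\langle f^{r/2},Hf^{r/2}\rangle,\qquad\langle\log f,Hf\rangle\ge4\langle\sqrt f,H\sqrt f\rangle .$$

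*(b) (Favard, 1933.) Let $\theta$ be continuous, nonnegative and concave on $[0,T]$, with mean value $\bar\theta$. Then $\theta\le2\bar\theta$, and every convex $G$ on $[0,2\bar\theta]$ satisfies*

$$\int_0^TG(\theta(t))\,dt\le\int_0^TG(2\bar\theta t/T)\,dt .$$

*Proof of Theorem 2.3.* For $0\le\theta<1/\rho$, let $G(\theta)=\dfrac{\sigma^2\theta}{n(1-\rho\theta)}$. Let $\varphi$ be a positive probability density on $S_n$. Lemma 2.8 and the AM–GM inequality give

$$\mathcal E(\sqrt\varphi)\ge\theta\big(\langle S,\varphi\rangle-G(\theta)\big).\tag{12}$$

We first derive a matching bound for the entropy. Put $\varphi_u=e^{-uH/n}\varphi$, so that $\langle S,\varphi_u\rangle=e^{-u}\langle S,\varphi\rangle$. Apply (12) to $\varphi_u$ with parameter $\theta e^{-u}$, and use $G(\theta e^{-u})\le e^{-u}G(\theta)$. With Lemma 2.9(a), this yields

$$\langle\varphi,\log\varphi\rangle=\frac1n\int_0^\infty\langle\log\varphi_u,H\varphi_u\rangle\,du\ge\frac{2n}{n+2}\,\theta\big(\langle S,\varphi\rangle-G(\theta)\big).\tag{13}$$

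Fix $0<s<1/(2\rho)$ and let $T=ns$. For $0<t\le T$, define

$$r(t)=1+\Big(\frac n2+1\Big)\int_{t/T}^1u^{n/2-2}\,du,\qquad\theta(t)=\frac{t\,r(t)}n .$$

Then $r$ decreases to $r(T)=1$, and

$$tr'=\Big(\frac n2-1\Big)r-n .\tag{14}$$

Hence $\theta'=r/2-1$ is decreasing, so $\theta$ is concave, with $\theta(0+)=0$. Integrating $(t^2r)'=(\frac n2+1)tr-nt$ gives $\int_0^Ttr\,dt=T^2$. Thus $\bar\theta=s$, and Lemma 2.9(b) gives $\theta\le2s<1/\rho$.

Take $f_t$ from Lemma 2.5 and let $\varphi=f_t^{r}/\|f_t\|_r^r$ with $r=r(t)$. By (3),

$$\frac d{dt}\log\|f_t\|_{r(t)}=\langle S,\varphi\rangle-\frac{\langle f_t^{r-1},Hf_t\rangle}{2t\,\|f_t\|_r^r}+\frac{r'}{r^2}\langle\varphi,\log\varphi\rangle .$$

Since $r'<0$, Lemma 2.9(a), (12) and (13) bound this by

$$\langle S,\varphi\rangle-\frac{2n\theta}{(n+2)r^2}\Big[\frac{n(r-1)}t-r'\Big]\big(\langle S,\varphi\rangle-G(\theta)\big).$$

By (14), the coefficient of the last parenthesis is exactly 1. So the derivative is at most $G(\theta(t))$.

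As $t\to0$ we have $f_t\to1$ uniformly, and at $t=T$ the norm equals $\mathbb Ee^{snZ}$. Since $G$ is convex, Lemma 2.9(b) gives

$$\log\mathbb Ee^{snZ}\le\int_0^TG(\theta(t))\,dt\le\int_0^TG(2t/n)\,dt=\int_0^s\frac{2\sigma^2u}{1-2\rho u}\,du .$$

This is (1).

The last integral is at most $\sigma^2s^2/(1-2\rho s)$. Markov's inequality with $s=\sqrt x/(\sigma+2\rho\sqrt x)$ gives the first bound in (2). Replacing $b$ by $-b$ gives the second. ∎

**Remark.** The Gaussian analogue of $nZ$ is $W=\sum_{i,j}b_ic_jN_{ij}^2$, with independent standard normal $N_{ij}$. One cannot obtain Theorem 2.3 by showing that $W$ always dominates $nZ$ in convex order. For $n=2$, the two variables have the same mean and variance (Proposition 3.2) but different laws.

### 2.2 Extension to the full spectrum

Theorem 2.3 summarizes the products $b_ic_j$ by two numbers. When these products lie on many scales, it pays to keep all of them. For $0\le s<1/(2\rho)$ and $x>0$, let

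$$\psi(s)=\log\mathbb Ee^{sW}=-\frac12\sum_{i,j}\log(1-2sb_ic_j),\qquad Q(x)=\min_{0<s<1/(2\rho)}\frac{x+\psi(s)}s .$$

Thus $Q(x)$ is the exact Chernoff threshold of $W$ at level $e^{-x}$.

**Theorem 2.10.** *For $0<s<1/(2\rho)$ and $\eta=\dfrac{n^2}{(n+2)(n+18\sigma s)}$,*

$$\log\mathbb E\,e^{\eta s\,mnD}\le\eta\,\psi(s).$$

*Consequently, for every $x>0$,*

$$\Pr\Big(mnD\ge Q(x)+\frac{18\sigma x}n\Big)\le\exp\Big(-\frac{n}{n+2}\,x\Big).$$

*Proof.* We first show that, for unit $f$ and $0<\theta<1/\rho$,

$$\langle f,Sf\rangle\le\Big(\frac1\theta+\frac{9\sigma}n\Big)\mathcal E(f)+\frac1n\sum_{i,j}\frac{\theta b_i^2c_j^2}{1-\theta b_ic_j}.\tag{15}$$

Keep $v=g\Phi$ and put $u=p\Phi$. By (5) and Jensen's inequality, for all $i,j$,

$$\|1_{\{w(i)=j\}}u_i\|^2\le\frac1n\sum_l\|1_{\{w(l)=j\}}f\|^2=\frac1n .$$

Real numbers $u,v$ and $y<1/\theta$ satisfy $yv^2+2yuv\le v^2/\theta+\theta y^2u^2/(1-\theta y)$. Applying this pointwise with $y=b_ic_{w(i)}$ gives

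$$\langle v,\mathsf{bc}\,v\rangle+2\langle u,\mathsf{bc}\,v\rangle\le\frac{\mathcal E(f)}\theta+\frac1n\sum_{i,j}\frac{\theta b_i^2c_j^2}{1-\theta b_ic_j}.$$

The rest of $\langle f,Sf\rangle$ is $\sum K\Theta_{\lambda\mu\lambda'}$, where

$$K=1-gg'-pg'-qg=1-(1-\alpha)(1-\alpha')+pq,$$

with $\alpha=1-p-g$ and $\alpha'=1-q-g'$.

Lemma 2.6(a) gives $\alpha\ge0$. If $g\le1$, then $g\ge g^2$ and so $\alpha\le z$. If $g>1$, then $p<0$ and $\alpha\le|p|\le2z$. In both cases $\alpha\le\min(1,2z)$, and the same holds for $\alpha'$. Therefore $0\le K-pq\le4z$.

If $\lambda\ne\lambda'$, one of the boxes lies outside the first row. Then $|pq|\le2z$, and so $|K|\le6z\le6\sqrt{\varepsilon\varepsilon'}$.

If $\lambda=\lambda'$, then $0\le K\le4\varepsilon+p^2$. By Lemma 2.6(b), the two largest values of $p^2$ sum to at most $1+\varepsilon$. For unit $\zeta\perp\xi$, Ky Fan's inequality and (7) give

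$$0\le\langle\zeta,K\zeta\rangle\le4\varepsilon+1+\varepsilon-(1-2\varepsilon)^2\le9\varepsilon .$$

By (6), (8), Cauchy–Schwarz and (9), the sum $\sum K\Theta_{\lambda\mu\lambda'}$ is at most $9\sigma\langle f,Hf\rangle/n^2\le9\sigma\mathcal E(f)/n$. This proves (15).

Now set $T=\eta sn$, and take $\theta=2st/T$ for $0<t\le T$. The definition of $\eta$ gives

$$\frac1\theta+\frac{9\sigma}n\le\frac{n^2}{2t(n+2)}.$$

The last term of (15) equals $\psi'(\theta/2)/n$. So (3) and (15) yield $\frac d{dt}\log\|f_t\|_2\le\psi'(st/T)/n$. Integrating,

$$\log\mathbb Ee^{TZ}\le\log\|f_T\|_2\le\eta\,\psi(s).$$

For the tail bound, let $s$ attain $Q(x)$. Markov's inequality bounds the probability by $\exp(-\eta x(1+18\sigma s/n))$, which equals $\exp(-nx/(n+2))$. ∎

## 3 Calibrated Delta Estimator

Since $e^{\Delta_{X\to Y}}-1=mnD/(\mathsf{Tr}(AA^\top)\mathsf{Tr}(C))$, Theorem 2.3 gives an explicit acceptance region. Its endpoints depend only on the two spectra.

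**Corollary 3.1.** *Let $\Sigma_{XX}=UCU^\top$, with $U$ Haar distributed and independent of $(A,C)$. With probability at least $1-2e^{-x}$,*

$$-\frac{2\sigma\sqrt x+2\rho_-x}{\mathsf{Tr}(AA^\top)\,\mathsf{Tr}(\Sigma_{XX})}\le e^{\Delta_{X\to Y}}-1\le\frac{2\sigma\sqrt x+2\rho x}{\mathsf{Tr}(AA^\top)\,\mathsf{Tr}(\Sigma_{XX})}.$$

### 3.1 Sharpness of the Bounds

**Proposition 3.2.**

*(a) For all $A$ and $C$, $\operatorname{Var}(mnD)=2\sigma^2n^2/((n-1)(n+2))$. So the variance $2\sigma^2$ of the chi-square variable in Theorem 2.3 is correct to within a factor $1+1/n$.*

*(b) Suppose that $\Pr(mnD\ge K_1\sigma\sqrt x+K_2\rho x)\le K_0e^{-x}$ for all dimensions, all $A$ and $C$, and all $x>0$. Then $K_1\ge2$ and $K_2\ge2$.*

*(c) Take any sequence of pairs $(A,C)$ with $n\to\infty$, scaled so that $\sigma=1$. If $s>0$ and $\limsup2s\rho<1$, then $\log\mathbb Ee^{s\,mnD}-\psi(s)\to0$. In this range Theorem 2.10 is therefore asymptotically an equality.*

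*Proof.* (a) By (3), $f_t=1+tS/(1+n/2)+O(t^2)$ and $\frac d{dt}\mathbb Ee^{tZ}=\langle S,f_t\rangle$. Hence $\mathbb EZ^2=\|S\|^2/(1+n/2)$. Finally, $\|S\|^2=\sigma^2/(n-1)$.

(b) Fix an integer $\nu\ge1$, and take $A=(I_\nu\ \ 0)$ and $C=I+e_1e_1^\top$. As $n\to\infty$, we have $\sigma^2\to\nu$ and $\rho\to1$. Also $mnD=n\sum_{i\le\nu}U_{i1}^2-\nu$ converges in law to $\chi^2_\nu-\nu$. Therefore

$$\Pr(\chi_\nu^2-\nu>K_1\sqrt{\nu x}+K_2x)\le K_0e^{-x}.$$

Taking $\nu=1$ and $x\to\infty$ forces $K_2\ge2$. Letting $\nu\to\infty$ instead gives $\Pr(\sqrt2N>K_1\sqrt x)\le K_0e^{-x}$ for a standard normal $N$. Then $x\to\infty$ forces $K_1\ge2$.

(c) We may assume $\|b\|_2=\|c\|_2=1$. The orthogonal Weingarten formula (Collins and Śniady, 2006) states that

$$\mathbb E\prod_{a=1}^{2k}U_{i_aj_a}=\sum_{\pi,\pi'}\mathrm{Wg}_n(\pi,\pi').$$

The sum runs over pairings of $\{1,\dots,2k\}$ such that $i$ is constant on the pairs of $\pi$ and $j$ is constant on those of $\pi'$. For fixed $k$, $n^k\mathrm{Wg}_n(\pi,\pi')\to1_{\pi=\pi'}$. Together with Wick's formula, this gives

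$$\mathbb E(nZ)^k=\sum_{\pi,\pi'}n^k\mathrm{Wg}_n(\pi,\pi')\,J_\pi(b)J_{\pi'}(c),\qquad\mathbb EW^k=\sum_\pi J_\pi(b)J_\pi(c),$$

where the sums now run over all pairings and each $J_\pi$ is a product of power sums. Every power sum of a unit vector with sum zero has modulus at most 1. So $\mathbb E(nZ)^k-\mathbb EW^k\to0$ for each $k$.

The variables $W$ have uniformly bounded exponential moments near zero. Any subsequential limit law is thus determined by its moments, and $nZ$ converges to it along the same subsequence. For some $s'>s$, both $\log\mathbb Ee^{s'nZ}$ (by Theorem 2.3) and $\psi(s')$ are at most $s'^2/(1-2\rho s')$, which is eventually bounded. Uniform integrability completes the proof. ∎

## 4 Conclusion

In every dimension, the statistic of the trace method satisfies the same Bernstein inequality as its Gaussian analogue, and both constants are optimal. This gives thresholds for the Delta estimator that need no simulation. Two questions remain open. We do not know whether Theorem 2.10 holds with $\eta=1$. Also, like Theorem 2.2, our bounds concern the true matrices $A$ and $\Sigma_{XX}$, and they do not account for the error of estimating these from samples.
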